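# Logarithmic lookahead from both ends nearly matches every sampling method for the stochastic shortest path problem with independent bounded priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short a path can be found in a stochastic graph with a limited number of edge samples. The directed graph is arbitrary and known. The length distributions of its edges are unknown, are drawn independently from known priors, and have means in $[1,b]$ and bounded variance. We give a polynomial-time algorithm that, given $q,\varepsilon,\delta$, competes with every adaptive algorithm taking $q$ samples: with probability at least $1-\delta$, its path is at most $1+\varepsilon$ times as long. On graphs of maximum degree $\Delta$ it takes $((q+bH)/\delta)^{O(b^2\varepsilon^{-2}\log\Delta)}$ samples, where $H$ is the fewest edges on a source–destination path. This bound does not involve the number of nodes. As a consequence, a recursion on pairs of nodes determines, to first order, the best length attainable with polynomially many samples on any bounded-degree family. The lower-bound argument also shows that routing in the $m$-cube with edge probability $m^{-a}$, $1/2<a<1$, needs $2^{\Omega(m^{2a-1})}$ probes even if any edge may be probed. This answers the stretched-exponential form of a question of Angel, Benjamini, Ofek and Wieder.

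**Keywords:** stochastic graph, shortest path problem, adaptive sampling, finite-time analysis, first-passage percolation

## 1. Introduction

The travel times of a road or communication network are random, and their averages must be learned by measurement. Such a network is modeled by a *stochastic graph* $G=(V,E,\mathcal F)$. Here $(V,E)$ is a directed graph with $n$ nodes, and $\mathcal F$ assigns an unknown length distribution $f_e$ to each edge $e$. We write $w_e$ for the mean of $f_e$, and call $w(\pi)=\sum_{e\in\pi}w_e$ the *length* of a path $\pi$. A *sampling algorithm* chooses edges one at a time, receives a sample from each chosen edge, and finally returns a simple path from the source $s$ to the destination $t\ne s$. We assume that such a path exists, and let $H$ be the fewest edges on one.

Estimating every mean wastes most samples on irrelevant edges. Beigy and Meybodi [1] use distributed learning automata (DLA) to decide where to sample, with the aim of a guarantee for an arbitrary input graph. Their experiments suggest that the cost depends on the degrees, the number of edges on the shortest path and the gap to the second shortest path, rather than on $n$. Their analysis is asymptotic, and they leave finite-time analysis open. Behind this lies a question about all methods: *on a given graph, how short a path can be found with $q$ samples, and by which method?*

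We study this question in the following model.

- The distributions $f_e$ are drawn independently from priors, which may differ from edge to edge.
- Always $w_e\in[1,b]$, where $b\ge2$ is an integer, and $f_e$ has variance at most $\sigma^2$.
- Algorithms know the graph and the priors.

After rescaling, the edge model of the random and Kronecker experiments in [1] is of this kind.

The true shortest path cannot serve as the benchmark in general. Take two complete binary trees of depth $2k$ with unit lengths, one directed away from $s$ and one toward $t$. Join their leaves in pairs by $4^k$ disjoint paths of $k$ edges, each edge having length 1 or 2 with equal probability. With high probability some route has length $H=5k$. But a given joining path has fewer than $k/4$ long edges with probability at most $e^{-k/8}$, and an algorithm with $q$ samples touches or returns at most $q+1$ joining paths. Coming within 4% of the optimum therefore takes exponentially many samples in $H$.

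In this paper, the benchmark is the best that $q$ samples can achieve. We show that, up to a factor $1+\varepsilon$ in length, every algorithm can be replaced by one with a simple structure. It searches a logarithmic distance from both ends of the unfinished part of the route, commits to both moves, and sometimes splits the route at a waypoint. Its decisions come from a table on pairs of nodes, computed in polynomial time without taking any samples. On bounded-degree graphs the price is a polynomial increase in the number of samples, with an exponent depending on $\varepsilon$, $b$ and the degree.

Section 2 reviews related work, and Section 3 defines the table. Section 4 presents the algorithm and proves the main theorem. Section 5 treats particular classes of graphs, Section 6 bounds the running time, and Section 7 concludes.

## 2. Related work

DLA-based algorithms for the problem are given in [1, 2]. Our algorithm is not a DLA and uses none of their convergence results, but our lower bound applies to them. Ryzhov and Powell [3] formulate the Bayesian problem with a measurement budget and study a policy that looks one measurement ahead. Goel, Guha and Munagala [4] compete with probing strategies of smaller budget, as we do, for the minimum of independent variables.

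The closest results concern trees. Karp and Pearl [5] find nearly optimal paths in a binary tree with random 0–1 costs by a search with bounded lookahead. Pemantle [6] proves lower bounds for that problem. Addario-Berry and Maillard [7] determine the algorithmic threshold for a binary tree with level-dependent Gaussian weights: a blockwise greedy search reaches it, and passing it takes exponentially many queries. The idea that blockwise search can be optimal comes from these works. We establish it for arbitrary graphs and arbitrary independent priors on $[1,b]$. In this setting paths merge, searches overlap, and an algorithm may work from the destination or from the middle of the graph.

Angel, Benjamini, Ofek and Wieder [8] study the search for an open path in a percolated graph. They show on a double tree that probing from both ends can save exponentially many probes. They prove a hypercube lower bound for routers that grow from the source, and ask for one that holds for unrestricted routers. Local and unrestricted search are also compared in [9].

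Another group of results concerns identifying the exact optimum. It includes combinatorial pure exploration [10], lazy edge evaluation [11], and the instance optimality of bidirectional Dijkstra on multigraphs [12]. These results do not describe what is possible when the budget is too small for identification. Karntikoon et al. [13] approximate the source–destination distance under random traffic from few queries.

Cutting a path into blocks and applying a concentration inequality to each is a standard device in first-passage percolation [14]. The inequality we use is Talagrand's [15].

## 3. Lookahead tables

A table assigns to each pair $(x,y)$ a length $D(x,y)$ within which we plan to connect $x$ to $y$. We require $D(x,x)=0$, and all other entries are positive integers or $\infty$.

Let $\operatorname{dist}_w$ denote distance under the edge lengths $w$. Define $\mathcal E(x,y,r,r',j)$ to be the event that there are nodes $x',y'$ with

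$$
\operatorname{dist}_w(x,x')\le r,\qquad \operatorname{dist}_w(y',y)\le r',\qquad D(x',y')\le j .
$$

Fix an even positive integer $L$, the *lookahead*, and a *tolerance* $0<\gamma\le 1/4$. Three rules *offer* values to a pair $x\neq y$.

- **Edge.** If $(x,y)\in E$, the value $b$ is offered.
- **Split.** For each $z\notin\{x,y\}$, the value $D(x,z)+D(z,y)$ is offered.
- **Step.** For integers $0\le r,r'\le L$ and $j\ge0$ with $\mathbb P[\mathcal E(x,y,r,r',j)]\ge1-\gamma$, the value $r+r'+2b+j$ is offered. The probability is taken under the prior.

**Definition 1.** $D$ is an *$(L,\gamma)$-table* if the following hold for all $x\ne y$.

- *Closure:* $D(x,y)$ is at most every value offered with tolerance $\gamma$.
- *Support:* if $D(x,y)$ is finite, it equals some value offered with tolerance $2\gamma$. One such rule is stored with the entry.

A rule offering the value $k$ refers only to entries smaller than $k$. A table can therefore be built in rounds $k=1,\dots,bn$. Round $k$ assigns $k$ to each unassigned pair that is offered $k$, and pairs left at the end receive $\infty$. Larger offers are irrelevant: a finite offer implies that $y$ is reachable from $x$, and then the first two rules give $D(x,y)\le b(n-1)$.

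Using exact probabilities with tolerance $\gamma$ gives the *exact table*. The two tolerances in Definition 1 allow these probabilities to be estimated by simulation, as described in Section 6.

Every table satisfies the triangle inequality and is finite exactly on the reachable pairs. In particular,

$$
D(s,t)\le bH. \tag{1}
$$

## 4. Algorithm for finding a short path

The algorithm follows the stored rules, starting from $(s,t)$. When it first needs an edge, it computes an estimate $\hat w_e\in[1,b]$, which it keeps for the rest of the run. The estimator is specified in the proof of Theorem 1.

Successive searches may overlap, and an edge that has influenced earlier choices no longer follows its prior. Each recursive call therefore carries two sets of nodes, $S^+$ and $S^-$, which its ancestors have searched forward and backward. An edge is *old* for the call if its tail is in $S^+$ or its head is in $S^-$. The call treats old edges as having length 1. Lemma 2 shows that this optimism costs nothing, because meeting an old edge always provides a shortcut.

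**Algorithm 1.** Two-ended lookahead.

```
Require: the graph, the nodes s and t, and an (L,γ)-table D.
Ensure:  a path from s to t.
 1: Estimate the edges of one s–t path with H edges.
 2: By Dijkstra's algorithm, estimate all edges leaving the nodes
    within ŵ-distance L of s.
 3: Connect(s, t, ∅, ∅)
 4: return a ŵ-shortest s–t path made of estimated edges.

procedure Connect(x, y, S+, S−)
 5: if x = y then return
 6: if the stored rule is Edge then estimate the edge (x,y)
 7: if it is Split at z then
 8:     Connect(x, z, S+, S−);  Connect(z, y, S+, S−)
 9: if it is Step with parameters (r, r', j) then
10:     Let u(e) = 1 if e is old, and u(e) = ŵ(e) otherwise.
11:     By Dijkstra's algorithm, find A = {v : dist_u(x,v) ≤ r} and
        B = {v : dist_u(v,y) ≤ r'}, estimating exactly the edges
        with tail in A or head in B.
12:     if some (x',y') in A × B has D(x',y') ≤ j then
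13:         Connect(x', y', S+ ∪ A, S− ∪ B) for the first such pair
14:     else return                                ▷ this call fails
```

A failed call does not stop the other branches of the recursion.

### 4.1. An illustrative example

We adapt the double tree of [8]. A binary tree directed away from $s$ and its mirror image directed toward $t$ share their leaves. Each edge has length 1 with probability $3/4$ and length 2 otherwise. Searching the first tree alone fixes the leaf, after which the second half of the route costs $5/4$ per edge on average.

An edge and its mirror image both have length 1 with probability $9/16>1/2$, so such pairs form a supercritical branching process. Consider a node $x$ and its mirror image $y$. Among the $2^i$ nodes $i$ levels below $x$, at least one starts a surviving line of this process, except with probability $e^{-\Omega(2^i)}$.

Thus a step with $r=r'=k+i$ and $i=O(1+\log\log(1/\gamma))$ advances both ends by $k$ levels. If $i+b\ll L\ll H$, repeating this step gives $D(s,t)\le(1+o(1))H$. This is why the table is indexed by pairs of nodes.

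### 4.2. Analytical study of the algorithm

For a node $v$, count the edges whose tail can be reached from $v$ in at most $L$ edges, and separately the edges whose head can reach $v$ in at most $L$ edges. Let $g(L)$ be the largest of these counts over all $v$. If all in-degrees and out-degrees are at most $\Delta$, where $\Delta\ge2$, then $g(L)\le2\Delta^{L+1}$.

**Theorem 1.** *Consider any instance of the model of Section 1, and let $q\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Algorithm 1 can be run with a lookahead*

$$
L=O\!\left(\frac{b^2}{\varepsilon^2}\log\frac{q+bH}{\delta}\right)
$$

*so that its output $\hat\pi$ has the following property. For every sampling algorithm that takes at most $q$ samples and returns a path $\pi$,*

$$
\mathbb P\big[w(\hat\pi)\le(1+\varepsilon)\,w(\pi)\big]\ge1-\delta .
$$

*Algorithm 1 samples at most $3Hg(L)$ edges, each $O\big((1+\sigma^2/\varepsilon^2)\log(Hg(L)/\delta)\big)$ times. For maximum degree $\Delta\ge2$, the total is at most*

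$$
(1+\sigma^2)\left(\frac{q+bH}{\delta}\right)^{O(b^2\varepsilon^{-2}\log\Delta)} .
$$

*Given the ability to draw from the priors, its running time, including the construction of the table, is polynomial in $n,b,\sigma,1/\varepsilon$ and $1/\delta$.*

The competing algorithm may be randomized and may use unlimited computation. The proof has two halves. Lemmas 1–3 show that Algorithm 1 attains $D(s,t)$, and Lemmas 4–6 show that no algorithm with $q$ samples does much better. Throughout, $D$ is a fixed $(L,\gamma)$-table.

**Lemma 1.** *Algorithm 1 makes at most $H/2$ step calls and estimates at most $3Hg(L)$ edges.*

*Proof.* Suppose that a call on $(x,y)$ and its descendants include $N_1$ edge calls and $N_2$ step calls. Induction on $D(x,y)$ gives $bN_1+2bN_2\le D(x,y)$. By (1), the whole run has $N_1+2N_2\le H$.

All lengths used in the searches are at least 1, so a step call estimates at most $2g(L)$ edges. The recursion therefore estimates at most $Hg(L)$ edges. Lines 1 and 2 add at most $H+g(L)$. □

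**Lemma 2.** *If no call fails, then $\hat w(\hat\pi)\le D(s,t)$.*

*Proof.* Let $d$ denote $\hat w$-distance in the subgraph of all edges estimated during the run. The distance between two sets is the minimum over their members. For a call with arguments $(x,y,S^+,S^-)$, let

- $X$ consist of $x$, the nodes of $S^+$ and their successors;
- $Y$ consist of $y$, the nodes of $S^-$ and their predecessors.

Every old edge has both ends in $X$ or both ends in $Y$. We prove by induction on $D(x,y)$ that

$$
d(X,Y)\le D(x,y). \tag{2}
$$

For the first call, this is the assertion of the lemma. The cases $x=y$ and Edge are immediate.

For Split at $z$, induction gives a path from $X$ to $Y\cup\{z\}$ and a path from $X\cup\{z\}$ to $Y$, of total length at most $D(x,y)$. Either one of them already joins $X$ to $Y$, or they can be concatenated at $z$.

For Step, suppose that (2) is false. Take $v\in A$ and a $u$-shortest path from $x$ to $v$. All its edges have been estimated. We claim that $d(X,z)\le\operatorname{dist}_u(x,z)$ at each node $z$ of this path, and check this edge by edge.

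- An edge that is not old preserves the inequality, since $u=\hat w$ on it.
- An old edge with both ends in $X$ makes the left side zero.
- An old edge with both ends in $Y$ cannot occur, since its tail would give $d(X,Y)\le r\le D(x,y)$.

Hence $d(X,v)\le r$ for all $v\in A$.

Let $X',Y'$ be the sets belonging to the next call. Each node of $X'$ lies in $X$, lies in $A$, or is a successor of a node of $A$. It is therefore within distance $r+b$ of $X$. Symmetrically, each node of $Y'$ reaches $Y$ within distance $r'+b$. By induction $d(X',Y')\le j$. Thus $d(X,Y)\le r+r'+2b+j=D(x,y)$, a contradiction. □

**Lemma 3.** *Suppose that the pairs $(w_e,\hat w_e)$ are independent across edges and always satisfy $1\le\hat w_e\le w_e$. Then some call fails with probability at most $\gamma H$.*

*Proof.* Fix a position in the recursion tree, and fix arguments $(x,y,S^+,S^-)$ whose stored rule is a step $(r,r',j)$. Let $\mathcal C$ be the event that the call at this position is made with these arguments.

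The arguments of a call are computed by its ancestors alone, and they read only edges that are old for the call. So $\mathcal C$ depends only on the estimates of the edges that are old with respect to $(S^+,S^-)$. What other branches have read plays no part.

Let $w'$ agree with $w$ on the edges that are not old, and redraw the old edges independently from their priors. Given $\mathcal C$, the vector $w'$ has the prior law, and $u\le w'$. The call succeeds whenever $w'\in\mathcal E(x,y,r,r',j)$. By support, it fails with conditional probability at most $2\gamma$.

Summing over positions and arguments bounds the failure probability by $2\gamma$ times the expected number of step calls. By Lemma 1 this is at most $\gamma H$. □

We turn to the lower bound. Put

$$
\tau=\Big\lceil b\sqrt{8L\ln(1/\gamma)}\Big\rceil,\qquad
\theta=2\tau+2b+2,\qquad
\xi=180\,b\sqrt{\frac{\ln(1/\gamma)}{L}} .
$$

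In Lemmas 4–6 we assume $\xi\le1$. Since $\theta\le10b\sqrt{L\ln(1/\gamma)}$, we then have

$$
18\theta/L\le\xi,\qquad \tau\le L/2,\qquad b\le L/6. \tag{3}
$$

We use Talagrand's inequality [15, Theorem 4.1.1]. For an event $\mathcal B$ in a product probability space, define

$$
d_T(w,\mathcal B)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{w'\in\mathcal B}\ \sum_{e:\,w_e\ne w'_e}\alpha_e .
$$

Then $\mathbb P[\mathcal B]\cdot\mathbb P[d_T(w,\mathcal B)\ge z]\le e^{-z^2/4}$ for every $z\ge0$.

**Lemma 4.** *Let $D(x,y)<\infty$, let $0\le r,r'\le L/2$ be integers, and put $j=D(x,y)-r-r'-2\tau-2b-1$. Then $\mathbb P[\mathcal E(x,y,r,r',j)]\le\gamma$.*

*Proof.* Call this event $\mathcal A$. It is empty if $j<0$, so assume $j\ge0$. Let $\mathcal B$ be the complement of $\mathcal E(x,y,r+\tau,r'+\tau,j)$. If $\mathbb P[\mathcal B]\le\gamma$, the Step rule would offer $D(x,y)-1$, contradicting closure. Hence $\mathbb P[\mathcal B]>\gamma$.

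Each $w\in\mathcal A$ is witnessed by two paths with at most $r+r'\le L$ edges in total. If at most $\tau/b$ of these edges are changed, each path lengthens by at most $\tau$, and the resulting vector is outside $\mathcal B$. Taking $\alpha_e=L^{-1/2}$ on these edges shows that $d_T(w,\mathcal B)\ge\tau/(b\sqrt L)$. Therefore

$$
\mathbb P[\mathcal A]\,\mathbb P[\mathcal B]\le e^{-\tau^2/(4b^2L)}\le\gamma^2,
$$

and the claim follows. □

Now fix an algorithm that takes at most $q$ samples and returns $\pi$. We give it more information by replacing each sample with an *inspection*, which reveals $f_e$ completely. If $\pi$ has at most $bH$ edges, we also let it inspect these edges after choosing $\pi$. It makes at most $T=q+bH$ inspections.

An edge is *unseen at time $i$* if it is not among the first $i$ inspected edges. Let $K_i$ consist of $s$, $t$ and the ends of those inspected edges, so that $|K_i|\le2T+2$.

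**Lemma 5.** *With probability at least $1-4(T+1)^5\gamma$, the following holds for all $0\le i\le T$ and all $x,y\in K_i$. Let $\rho$ be a path from $x$ to some node $x'$, and $\rho'$ a path from some node $y'$ to $y$. Suppose that both paths, which may be empty, consist of edges unseen at time $i$ and have length at most $\min\{L/2,bH\}$. Then*

$$
D(x,y)\le D(x',y')+w(\rho)+w(\rho')+\theta. \tag{4}
$$

*Proof.* Condition on the history at time $i$. This fixes $K_i$, while the unseen edges keep their independent priors. Redrawing the seen edges independently gives a vector $w'$ with the prior law.

Fix $x,y\in K_i$. If $D(x,y)=\infty$, then $y$ is unreachable from $x$, so $D(x',y')=\infty$ and (4) holds. Otherwise, suppose that (4) fails for paths with $\lceil w(\rho)\rceil=r$ and $\lceil w(\rho')\rceil=r'$. Then

$$
D(x',y')<D(x,y)-r-r'-2\tau-2b .
$$

Both paths have the same lengths under $w'$, so $w'$ lies in the event of Lemma 4. This has conditional probability at most $\gamma$.

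There are $T+1$ times, at most $(2T+2)^2$ pairs $(x,y)$ at each time, and at most $(T+1)^2$ pairs $(r,r')$. A union bound completes the proof. □

The algorithm may inspect the edges of its path in any order. The next lemma turns that order into a sequence of steps and splits.

**Lemma 6.** *On the event of Lemma 5,*

$$
D(s,t)\le w(\pi)+\xi\max\{L,w(\pi)\}.
$$

*Proof.* By (1) we may assume $w(\pi)\le bH$. Then every edge of $\pi$ is eventually inspected.

A *gap at time $i$* is a maximal nonempty subpath of $\pi$ whose edges are unseen at time $i$. Its ends belong to $K_i$, and $\pi$ itself is a gap at time 0. For a gap $\Gamma$ from $x$ to $y$, define its excess by $\operatorname{ex}(\Gamma)=D(x,y)-w(\Gamma)$. Put $M=L/6$. We prove by induction on the number of edges that every gap satisfies

$$
\operatorname{ex}(\Gamma)\le\theta\max\{1,\ 3w(\Gamma)/M-2\}. \tag{5}
$$

If $w(\Gamma)\le3M$, apply (4) with $\rho=\Gamma$ and $\rho'$ empty. This gives $\operatorname{ex}(\Gamma)\le\theta$.

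Let $w(\Gamma)>3M$. We follow a gap $\Gamma^*$ forward in time, starting with $\Gamma^*=\Gamma$. The next inspection of an edge of $\Gamma^*$ leaves two parts, possibly empty.

- If both parts have length at least $M$, stop without changing $\Gamma^*$. Call this case (a).
- Otherwise replace $\Gamma^*$ by the longer part. If now $w(\Gamma)-w(\Gamma^*)\ge M$, stop, and call this case (b). If not, continue.

Each replacement removes length less than $M+b$. The total removed is therefore less than $2M+b\le3M$, so $\Gamma^*$ remains a nonempty gap. The procedure stops because every edge is eventually inspected.

At the end, $\Gamma$ is the concatenation $\rho\,\Gamma^*\rho'$. The paths $\rho,\rho'$ have length at most $\min\{L/2,bH\}$, and they were unseen when $\Gamma$ was a gap. By (4),

$$
\operatorname{ex}(\Gamma)\le\operatorname{ex}(\Gamma^*)+\theta .
$$

In case (a), let $\Gamma_1,\Gamma_2$ be the two parts. The triangle inequality and the Edge rule give $\operatorname{ex}(\Gamma^*)\le\operatorname{ex}(\Gamma_1)+\operatorname{ex}(\Gamma_2)+b$. Both parts have length at least $M$, and $b\le\theta$. Induction gives

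$$
\operatorname{ex}(\Gamma)\le\theta\Big(\frac{3w(\Gamma_1)}M-2\Big)+\theta\Big(\frac{3w(\Gamma_2)}M-2\Big)+2\theta
\le\theta\Big(\frac{3w(\Gamma)}M-2\Big).
$$

In case (b), we have $w(\Gamma^*)\le w(\Gamma)-M$. Since $w(\Gamma)>3M$, induction gives

$$
\operatorname{ex}(\Gamma)\le\theta\Big(\frac{3w(\Gamma)}M-5\Big)+\theta\le\theta\Big(\frac{3w(\Gamma)}M-2\Big).
$$

This proves (5). Applying it to $\pi$ and using (3) proves the lemma. □

**Proof of Theorem 1.** No algorithm needs to inspect an edge twice, so we may assume $q\le|E|$. Set

$$
\gamma=\frac{\delta}{16\,(q+bH+1)^5},
$$

and let $L$ be the least even integer with $\xi\le\varepsilon/3$. The procedure of Section 6 produces an $(L,\gamma)$-table with probability at least $1-\delta/4$, using randomness independent of the instance. Fix such a table.

Put $\eta=\varepsilon/6$ and $\delta'=\delta/(12Hg(L))$. To estimate an edge, take the median of $\lceil8\ln(1/\delta')\rceil$ averages, each of $1+\lceil4\sigma^2/\eta^2\rceil$ samples. Subtract $\eta$ and clip the result to $[1,b]$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta'$ the estimate is *accurate*, meaning that $w_e-2\eta\le\hat w_e\le w_e$. An accurate estimate satisfies $w_e\le(1+\varepsilon/3)\hat w_e$.

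Consider the idealized run in which each inaccurate estimate is replaced by $w_e$. Lemma 3 applies to this run. The real run coincides with it until an inaccurate estimate is read, and by Lemma 1 this happens with probability at most $\delta/4$. A call of the idealized run fails with probability at most $\gamma H\le\delta/4$. The event of Lemma 5 fails with probability at most $\delta/4$. Suppose that none of these happens.

If $w(\pi)\le L$, line 2 estimates every edge of $\pi$, and so $\hat w(\hat\pi)\le\hat w(\pi)\le w(\pi)$. If $w(\pi)>L$, Lemmas 2 and 6 give

$$
\hat w(\hat\pi)\le D(s,t)\le(1+\varepsilon/3)\,w(\pi).
$$

In both cases $w(\hat\pi)\le(1+\varepsilon/3)^2w(\pi)\le(1+\varepsilon)w(\pi)$. The sample bounds follow from Lemma 1, and the running time is bounded in Section 6. □

## 5. Results for particular classes of graphs

### 5.1. Graphs of bounded degree

Consider a sequence of instances with fixed $\Delta,b,\sigma$ and with $H\to\infty$. Fix a scale $\lambda=\lambda(H)$ with $\ln H\le\lambda=o(H)$. Call $\zeta$ *attainable* if some algorithm with $e^{O(\lambda)}$ samples finds a path of length at most $\zeta H$ with probability tending to one. Let $\zeta^*$ be the infimum of the attainable values. The choice $\lambda=\ln H$ corresponds to a number of samples polynomial in $H$.

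**Corollary 1.** *Let $D_c$ be the exact table with $\gamma=e^{-c\lambda}$ and $L=2\lceil c^2\lambda\rceil$. Then*

$$
\zeta^*=\lim_{c\to\infty}\ \limsup_{H\to\infty}\ \frac{D_c(s,t)}H .
$$

*The value of $\zeta^*$ is unchanged if the success probability is only required to be at least $e^{-O(\lambda)}$.*

*Proof.* Fix $c\ge2$ and $\eta>0$. Run Algorithm 1 with $D_c$, using the estimator above with $\delta'=1/(H^2g(L))$. By Lemmas 1–3, it takes $e^{O(\lambda)}$ samples and returns a path of length at most $(1+2\eta)D_c(s,t)$ with probability tending to one. Since $\eta$ is arbitrary, $\zeta^*\le\limsup_H D_c(s,t)/H$.

Conversely, suppose that $e^{C\lambda}$ samples give length at most $\zeta H$ with probability at least $e^{-C\lambda}$. Necessarily $\zeta\ge1$. For all large $c$ we have $\xi\le180b/\sqrt c\le1$, and the exceptional probability in Lemma 5 is below $e^{-C\lambda}$ for large $H$. So some outcome satisfies both $w(\pi)\le\zeta H$ and the conclusion of Lemma 6. As $L=o(H)$, it follows that $D_c(s,t)\le(1+180b/\sqrt c)\,\zeta H$ for large $H$. Letting $c\to\infty$ proves both assertions. □

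### 5.2. Graphs of polynomial growth

On lattices and similar networks, the algorithm competes with the true optimum at nearly linear cost.

**Corollary 2.** *Fix $b,\sigma,\varepsilon,C$ and $k$, and suppose that $g(r)\le Cr^k$ for all $r\ge1$. Then Algorithm 1 finds a path within a factor $1+\varepsilon$ of the shortest, with probability at least $1-\delta$, using $O(H\log^{k+1}(H/\delta))$ samples.*

*Proof.* A shortest path has at most $bH$ edges, so $q=g(bH)$ inspections find it. The proof of Theorem 1 applies to competitors that make inspections. It gives $L=O(\log(H/\delta))$, and the bound follows. □

### 5.3. Routing in the faulty hypercube

The gaps used in Lemma 6 also apply to percolation. Let each edge of the undirected $m$-cube be open independently with probability $p=m^{-a}$, where $1/2<a<1$. Two given nodes are then connected with probability tending to one [8]. A router probes edges and must exhibit a path of probed open edges between the two nodes.

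In [8], routers that grow from the source are shown to need $2^{\Omega(m^\beta)}$ probes for every $\beta<a-1/2$. Section 6 of that paper asks for an exponential lower bound when any edge may be probed. We prove a bound of the same stretched-exponential type as theirs. We do not claim $2^{\Omega(m)}$.

**Theorem 2.** *Let $1/2<a<1$ and $\ell=\lfloor m^{2a-1}/12\rfloor$. For any two distinct nodes, a router that probes at most $2^{\ell/4}$ edges, anywhere in the cube, succeeds with probability $o(1)$.*

*Proof.* Consider walks of $k\le m$ steps between two nodes at Hamming distance $h$, where $k=h+2j$. In such a walk, mark one occurrence of each of the $h$ differing coordinates. The remaining positions can be grouped into $j$ pairs with equal coordinates. Hence there are at most $k^h(km)^j\le(km)^{k/2}$ such walks.

For $k\le3\ell$, the expected number of open paths with $k$ edges between two given nodes is therefore at most

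$$
(kmp^2)^{k/2}\le2^{-k}.
$$

For fixed $k$, the left side tends to zero. By dominated convergence, with probability $1-o(1)$ no open path of at most $\ell$ edges joins the two nodes.

Suppose that a router with $q$ probes exhibits a longer open path. Consider the first probe after which all gaps of this path have at most $\ell$ edges. Just before it, some gap has between $\ell+1$ and $2\ell+1$ edges. That gap is open and unseen, and its ends lie in $K_i$ for some $i<q$.

Given the history at time $i$, there are at most $(2q)^2$ choices of ends. Each is joined by such an unseen open path with probability at most $\sum_{k>\ell}2^{-k}=2^{-\ell}$. The total probability is at most $4q^32^{-\ell}=o(1)$. □

### 5.4. Discussion

Theorem 1 gives a precise form to the observation in [1] that the number of nodes need not matter. Whatever length $q$ samples can reach is reached, up to $1+\varepsilon$, at a cost that depends on the graph only through $H$ and the local growth $g$. The example in Section 1 shows that the true optimum may still be exponentially expensive.

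The theorem has limits. It needs known independent priors and a bounded ratio between the edge means. The constants have not been optimized, and the exponent is large. On graphs of exponential growth, the bound improves on sampling every edge only when $q$ is at most a small power of $n$.

## 6. Computational complexity of the algorithm

We count arithmetic operations and draws from the prior of one edge mean as unit steps. The construction in Section 3 has $bn$ rounds and $n^2$ pairs. For each round and pair, it checks at most $n$ splits and $(L+1)^2$ steps, since $j$ is determined by the round and by $r,r'$. So at most $N=bn^3(L+1)^2$ probabilities are tested.

For each test, draw $\lceil2\gamma^{-2}\ln(8N/\delta)\rceil$ fresh vectors from the prior. Check $\mathcal E$ on each with two runs of Dijkstra's algorithm and a scan of the table. Accept the step if the fraction of failures is at most $3\gamma/2$.

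By Hoeffding's inequality, with probability at least $1-\delta/4$ all these fractions are within $\gamma/2$ of their means. In that case, every tested step valid with tolerance $\gamma$ is accepted, and every accepted step is valid with tolerance $2\gamma$. The result is an $(L,\gamma)$-table. These draws are simulations and take no samples from the network.

Since $q\le|E|\le n^2$, both $1/\gamma$ and $L$ are polynomial in $n,b,1/\varepsilon$ and $1/\delta$. Once the table is built, Algorithm 1 runs Dijkstra's algorithm $O(H)$ times and estimates each edge at most once. This proves the time bound in Theorem 1.

## 7. Conclusions

For any directed graph with known independent priors, edge means in $[1,b]$ and bounded variances, logarithmic lookahead from both ends, together with waypoints, comes within a factor $1+\varepsilon$ of every sampling algorithm with a given budget. The same table guides the search and bounds what all other methods can achieve. On bounded-degree graphs, this determines the first-order trade-off between path length and samples up to a polynomial change in the budget. It remains open whether a polynomial-time method can achieve a sample exponent independent of $\varepsilon$ and $\Delta$, and whether learning automata indexed by pairs of nodes can learn the table when the priors are unknown.
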